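# Poor local minima with moderate weights vanish at one parameter per sample in a class of two-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that a two-layer network trained from small weights fits its data once it has about one parameter per sample. We prove that the error landscape changes at this point for a class of activations that includes sinusoids, the error function and the Gaussian-smoothed ReLU. We take $P$ Gaussian inputs in $N$ dimensions and let $N\to\infty$ with $P/N$ large and fixed. If the hidden units with weights of moderate size hold at least $(1+\delta)P$ parameters, then every local minimum has training error at most $\varepsilon$, simultaneously for all labels of bounded fourth moment. Both $\delta$ and $\varepsilon$ can be made arbitrarily small by taking $P/N$ large. The threshold is sharp: with between $\delta P$ and $(1-\delta)P$ parameters, some labels produce a strict local minimum with moderate weights and error bounded away from zero. For cosine units above the threshold, gradient flow with a weak penalty reaches error at most $\varepsilon$ from almost every initialization at which the penalized error is bounded. The penalty is weight decay on the first layer and on the logarithms of the readout weights. Some condition on the activation is necessary, since tanh, softplus and GELU networks can have poor local minima at every width.

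## 1. Introduction

Neural networks fit noisy and even random labels, although their training error is not convex (Zhang et al., 2017). They also do so with few parameters to spare. Advani and Saxe (2017) trained both layers of a nonlinear student from small weights. They saw the training error fall to zero, and overtraining peak, roughly where the number of weights reached the number of samples. Their theory explains this point when the features are fixed, since it is then the point at which a linear system becomes solvable. Why should the same count apply when the features are learned? And why does training not stop at a poor local minimum first?

In this paper we answer these questions for a class of two-layer networks with $N_h$ hidden units. We work in the regime where the number of samples $P$ and the input dimension $N$ diverge at a large fixed ratio $\alpha=P/N$. Parameters then outnumber samples when $N_h>\alpha$, a width that does not grow with the dataset.

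First, in Section 2, we state the main result. For Gaussian inputs and activations that satisfy a second-order differential equation, a local minimum with $(1+\delta)\alpha$ units of moderate weight has nearly zero training error. Earlier landscape guarantees for general smooth activations need a width of about $P$ (Nguyen and Hein, 2017; Li, Ding, and Sun, 2022). For quadratic activations they need a width of order $N$ or $\sqrt P$ (Du and Lee, 2018; Soltanolkotabi, Javanmard, and Lee, 2019; Ge, Wang, and Zhao, 2019). In our regime, each of these uses a diverging number of parameters per sample. Soudry and Carmon (2016) reach the parameter count for differentiable minima of piecewise linear networks, but only after perturbing the slope of every unit on every sample by independent noise. Without that noise, the known results bound the share of activation regions that contain poor differentiable minima (Soudry and Hoffer, 2017; Karhadkar et al., 2024).

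In Section 3 we prove the result using random matrix theory. The Hessian is the sum of a positive part and a part weighted by the residuals. Pennington and Bahri (2017) modelled these as freely independent Wishart and Wigner matrices, and Geiger et al. (2019) used the same splitting in a stability argument for the jamming transition. To turn such reasoning into a proof, we must handle weights that depend on the data. We do this with a Marchenko–Pastur identity that holds for all weights at once.

Next, in Section 4, we turn to training. For cosine units above the threshold, weakly penalized gradient flow nearly fits any labels of bounded fourth moment, and it may start from small weights. Previous guarantees with a nearly minimal number of parameters use a linearization around the initial weights and lose logarithmic factors (Daniely, 2020; Montanari and Zhong, 2022; Bombari, Amani, and Mondelli, 2022). Montanari and Zhong ask whether parameter counting gives the true threshold. Outside the linearized regime, thresholds have been predicted by dynamical mean field theory (Montanari and Urbani, 2025; Martin, Biroli, and Bach, 2026).

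Finally, Section 5 shows that the constant in the landscape threshold cannot be improved, and Section 6 shows that the condition on the activation cannot simply be dropped.

## 2. Local minima in networks with more parameters than samples

The inputs $x_1,\dots,x_P$ are independent $\mathcal N(0,I_N/N)$ vectors and form the columns of a matrix $X$. We set $P=\alpha N$ and ignore rounding. "With high probability" means with probability tending to one over $X$ as $N\to\infty$ with $\alpha$ fixed. We write $\langle v\rangle=P^{-1}\sum_\mu v_\mu$ for an average over the training set. Matrix norms are operator norms unless marked otherwise.

The student, its residuals and its training error are

$$f(x)=\sum_{j=1}^{N_h}a_j\,\sigma(w_j\cdot x),\qquad r_\mu=y_\mu-f(x_\mu),\qquad E_t=\langle r^2\rangle. \tag{1}$$

All $N_h(N+1)$ weights are free. The labels need only satisfy $\langle y^4\rangle\le1$, and they may depend on the inputs in any way. After scaling, this covers both noisy teacher networks and random labels.

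We call $\sigma$ *admissible* if it is not affine, its first three derivatives are bounded, and for some constants $c_1,c_2$,

$$\sigma''(z)=c_1\,\sigma(z)+c_2\,z\,\sigma'(z). \tag{2}$$

Such a function is entire and is not a polynomial. By rescaling $\sigma$ and the readout weights, we may assume $|\sigma'|,|\sigma''|\le1$. Here are four examples, with $G$ a standard Gaussian.

| Activation | $\sigma(z)$ | $(c_1,c_2)$ |
|---|---|---|
| Sinusoid | $\cos(z+\varphi)$ | $(-1,0)$ |
| Error function, as in Saad and Solla (1995) | $\operatorname{erf}(z/\sqrt2)$ | $(0,-1)$ |
| Gaussian bump | $e^{-z^2/2}$ | $(-1,-1)$ |
| ReLU smoothed at scale $s>0$ | $\mathbb E\max(z+sG,0)$ | $(s^{-2},-s^{-2})$ |

### 2.1 The main result

**Theorem 1.** *Let $\sigma$ be admissible, $\delta,\varepsilon\in(0,1]$ and $K\ge1$. There are $a_0>0$ and $\alpha_0$ such that for each fixed $\alpha\ge\alpha_0$, the following holds with high probability, for all widths and all labels with $\langle y^4\rangle\le1$. Every local minimum of $E_t$ at which at least $(1+\delta)\alpha$ hidden units satisfy*

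$$|a_j|\le a_0,\qquad K^{-1}\le\|w_j\|^2/N\le K \tag{3}$$

*has $E_t\le\varepsilon$. If $\sigma''(0)\neq0$, the lower bound on $\|w_j\|$ can be omitted.*

Condition (3) is what we mean by moderate weights. The remaining units are unrestricted. A standard initialization has $\|w_j\|^2/N$ of order one and $|a_j|$ of order $N_h^{-1/2}\le\alpha^{-1/2}$. Since $a_0$ does not depend on $\alpha$, the readout weights may be far larger than this. The directions $w_j$ are arbitrary: they may coincide, cancel in pairs, or align with particular samples.

### 2.2 The Hessian at a stationary point

Write $z_{j\mu}=w_j\cdot x_\mu$ and select $n$ hidden units. The Hessian of $\frac12\sum_\mu r_\mu^2$ with respect to their first-layer weights is

$$\sum_\mu\big(g_\mu g_\mu^T+D_\mu\big)\otimes x_\mu x_\mu^T,\qquad g_{j\mu}=a_j\sigma'(z_{j\mu}),\quad D_\mu=\operatorname{diag}\big(-a_jr_\mu\sigma''(z_{j\mu})\big). \tag{4}$$

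The part built from the $g_\mu$ has rank at most $P$. When $n>\alpha$ it has an extensive kernel, the analogue of the frozen subspace of Advani and Saxe (2017). A linear model is flat on that subspace. A nonlinear network is curved there by the matrices $D_\mu$.

Equation (2) forces these matrices to average to zero. At a stationary point with $a_j\ne0$, differentiating in $a_j$ gives $\langle r\sigma(z_j)\rangle=0$. Differentiating along $w_j$ gives $\langle rz_j\sigma'(z_j)\rangle=0$. Hence

$$\langle r\,\sigma''(z_j)\rangle=0. \tag{5}$$

A related use of a differential equation appears in Panigrahy et al. (2018), who apply Earnshaw's theorem to population losses. We will show that curvature of mean zero, if it is not too small, must be negative in some direction.

### 2.3 A large error curves every unit

**Lemma 1.** *Let $\sigma$ be admissible, $\varepsilon\in(0,1]$ and $K,K'\ge1$. There are $\gamma\in(0,1]$ and $M\ge K$ such that for all large $\alpha$, with high probability,*

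$$\big\langle r^2\,\sigma''(w\cdot x)^2\,\mathbf 1\{|r|\le M\}\big\rangle\ge\gamma$$

*for all vectors $r,y,w$ with $\langle y^4\rangle\le1$, $\langle r^2\rangle\le K$, $\langle ry\rangle\ge\varepsilon/2$ and $1/K'\le\|w\|^2/N\le K'$. The lower bound on $\|w\|$ can be omitted if $\sigma''(0)\ne0$. For $\sigma(z)=\cos(z+\varphi)$ with $\cos\varphi\neq0$, the constants $\gamma$ and $M$ do not depend on $K'$.*

*Proof.* Let $q$ be the fraction of samples with $|r_\mu|>\varepsilon/4$. Hölder's inequality gives $\varepsilon/2\le\varepsilon/4+\sqrt K\,q^{1/4}$, so $q\ge p:=(\varepsilon/4)^4/K^2$. Choose $M\ge K$ with $K/M^2\le p/4$. At most a fraction $p/4$ of the samples have $|r_\mu|>M$.

For $\zeta>0$, define the Lipschitz function $\chi(z)=\min\{1,(2-|\sigma''(z)|/\zeta)_+\}$. The zeros of $\sigma''$ are isolated. Thus $\mathbb E\chi(sG)$ decreases to zero as $\zeta\downarrow0$ for each $s>0$, and also for $s=0$ if $\sigma''(0)\ne0$. By Dini's theorem we can fix $\zeta$ so that $\mathbb E\chi(w\cdot x)\le p/8$ for all allowed $w$. For the cosine, one $\zeta$ serves for every $s\ge0$, because $sG$ modulo $2\pi$ has a uniformly bounded density when $s\ge1$.

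Symmetrization and contraction give

$$\mathbb E\sup_{\|w\|^2\le K'N}\big(\langle\chi(w\cdot x)\rangle-\mathbb E\chi(w\cdot x)\big)\le2\operatorname{Lip}(\chi)\sqrt{K'/\alpha},$$

and the supremum concentrates by the bounded differences inequality. So for large $\alpha$, with high probability, every allowed $w$ has $|\sigma''(w\cdot x_\mu)|\le\zeta$ on at most a fraction $p/4$ of the samples. A fraction at least $p/2$ therefore has both $\varepsilon/4<|r_\mu|\le M$ and $|\sigma''(w\cdot x_\mu)|>\zeta$. Take $\gamma=\min\{1,(p/2)(\varepsilon\zeta/4)^2\}$. ∎

## 3. The Hessian in the high-dimensional limit

One might expect about half the eigenvalues of the residual part of (4) to be negative. Comparing this number with the rank of the positive part would require two parameters per sample. To reach one parameter per sample, we need to control how the two parts are oriented relative to each other.

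### 3.1 A Marchenko–Pastur identity for all weights at once

For symmetric $n\times n$ matrices $\Lambda,T_1,\dots,T_P$, consider

$$Q=\Lambda\otimes I_N+\sum_\mu T_\mu\otimes x_\mu x_\mu^T. \tag{6}$$

Let $\operatorname{tr}_N$ denote the partial trace over the second factor, and put $h(t)=t/(1+t)$.

**Lemma 2.** *Fix $n,\alpha$ and $L$. With high probability, the following holds for all $\Lambda,T_\mu$ with $\|\Lambda\|\le L$, $\langle\|T\|^2\rangle\le L$ and $Q\succeq I/L$. Define*

$$S=N^{-1}\operatorname{tr}_NQ^{-1},\qquad A_\mu=S^{1/2}T_\mu S^{1/2}.$$

*There is a set $\mathcal G$ of $(1-o(1))P$ samples on which $A_\mu\succ-I$, and*

$$n=\operatorname{tr}(\Lambda S)+\frac1N\sum_{\mu\in\mathcal G}\operatorname{tr}h(A_\mu)+o(1). \tag{7}$$

*The $o(1)$ terms are uniform in $\Lambda$ and the $T_\mu$.*

For fixed $T_\mu$, this is the trace of a block version of the equation of Marchenko and Pastur (1967). Asgari, Montanari, and Saeed (2025) use such equations in a Kac–Rice analysis of local minima. What we need is that the $T_\mu$ may be chosen after seeing $X$. There are effectively $e^{O(N)}$ choices, while a spectral average deviates with probability $e^{-cN^2}$ (Guionnet and Zeitouni, 2000). Subag (2021) uses the same comparison for spin glass Hessians. The proof is in Appendix A.

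Equation (7) can be read as a count of degrees of freedom. Since $h<1$, a positive rank-one $T_\mu$ contributes less than one to the sum. Since $h$ is concave, a small perturbation of mean zero should not raise the total by much. We now make this precise.

### 3.2 Spare parameters create an unstable direction

**Proposition 1.** *Given $\delta,\gamma\in(0,1]$ and $M\ge1$, set*

$$\eta=\frac{\delta\gamma^2}{64M},\qquad b_0=\frac{\delta\eta}{16M}.$$

*Fix $\alpha\ge b_0^{-2}$ and an integer $n\ge(1+\delta)\alpha$. In (6), take*

$$\Lambda=\operatorname{diag}(\lambda_j),\qquad T_\mu=g_\mu g_\mu^T+D_\mu,\qquad D_\mu=\operatorname{diag}(b_ju_{j\mu}).$$

*With high probability, $Q$ has a negative eigenvalue whenever there are numbers $\rho_\mu$ such that, for all $j$ and $\mu$:*

- *(a) $\alpha^{-1/2}\le b_j\le b_0$, $\ |g_{j\mu}|\le b_j$, $\ |u_{j\mu}|\le\rho_\mu$ and $\langle\rho^2\rangle\le M$;*
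- *(b) $\langle u_j^2\,\mathbf 1\{\rho\le M\}\rangle\ge\gamma$;*
- *(c) $\lambda_j+\alpha b_j\langle u_j\rangle\le\eta$.*

*Proof.* Suppose $Q\succeq0$. Replace each $\lambda_j$ by $2\eta-\alpha b_j\langle u_j\rangle$. By (c) this raises it by at least $\eta$, so now

$$Q\succeq\eta I,\qquad \Lambda+\alpha\langle D\rangle=2\eta I,\qquad 0\prec S\preceq I/\eta. \tag{8}$$

Lemma 2 applies with a constant $L$ that does not depend on $N$.

*The contribution of one sample.* For $\mu\in\mathcal G$, put $B=S^{1/2}D_\mu S^{1/2}$. Then $\|B\|\le\beta_\mu:=b_0\rho_\mu/\eta$. Let $e$ be a unit vector parallel to $S^{1/2}g_\mu$, chosen arbitrarily if $g_\mu=0$. The matrices $A_\mu$ and $B$ have the same compression $C$ to $e^\perp$, and $C\succ-I$.

On $(-1,\infty)$ the function $h$ is increasing and less than one. Cauchy interlacing therefore gives

$$\operatorname{tr}h(A_\mu)\le1+\operatorname{tr}h(C).$$

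We also have

$$\operatorname{tr}C\le\operatorname{tr}B+\beta_\mu,\qquad \operatorname{tr}C^2\ge\operatorname{tr}B^2-2\beta_\mu^2.$$

Now $h(t)\le t$ on $(-1,\infty)$, and $h(t)\le t-t^2/2$ on $(-1,1]$. When $\rho_\mu\le M$ we have $\beta_\mu\le1$, so the second bound applies. Thus

$$\operatorname{tr}h(A_\mu)\le1+2\beta_\mu+\operatorname{tr}(D_\mu S)-\tfrac12\mathbf 1\{\rho_\mu\le M\}\operatorname{tr}(D_\mu SD_\mu S).$$

The mean square of the right side over all samples is bounded independently of $N$. Extending its sum from $\mathcal G$ to all samples therefore changes (7) by $o(1)$. Using (8), we obtain

$$n\le\alpha\Big(1+\frac\delta8\Big)+2\eta\operatorname{tr}S-\frac\alpha2\big\langle\mathbf 1\{\rho\le M\}\operatorname{tr}(DSDS)\big\rangle+o(1). \tag{9}$$

*A lower bound on $S$.* The last average in (9) could be small through cancellations between units. We exclude this as follows. With high probability, $\max_\mu|\|x_\mu\|^2-1|=o(1)$. The operator Jensen inequality for the inverse then gives

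$$S^{-1}\preceq N^{-1}\operatorname{tr}_NQ=\Lambda+\alpha\langle\|x\|^2T\rangle\preceq3\eta I+\alpha\langle gg^T\rangle.$$

Let $b=\operatorname{diag}(b_j)$ and $\Gamma=b^{-1}\langle gg^T\rangle b^{-1}$. By (a), $\operatorname{tr}\Gamma\le n$ and $b^{-2}\preceq\alpha I$. Hence $(bSb)^{-1}\preceq\alpha(I+\Gamma)$. For $0<t\le1$, the inequality $1/x\ge2t-t^2x$ gives

$$\alpha\,bSb\succeq(I+\Gamma)^{-1}\succeq tI-t^2\Gamma.$$

Writing $U_\mu=\operatorname{diag}(u_{j\mu})$, it follows that

$$\alpha\operatorname{tr}(D_\mu SD_\mu S)=\operatorname{tr}\big(U_\mu(\alpha\,bSb)U_\mu S\big)\ge t\sum_ju_{j\mu}^2S_{jj}-\frac{t^2\rho_\mu^2\,n}{\eta}.$$

*Conclusion.* Average this bound using (a) and (b), and take $t=4\eta/\gamma$:

$$\frac\alpha2\big\langle\mathbf 1\{\rho\le M\}\operatorname{tr}(DSDS)\big\rangle\ge2\eta\operatorname{tr}S-\frac{8\eta M}{\gamma^2}n=2\eta\operatorname{tr}S-\frac\delta8n.$$

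Substitution in (9) gives $(1-\delta/8)n\le(1+\delta/8)\alpha+o(1)$. This contradicts $n\ge(1+\delta)\alpha$. ∎

### 3.3 Proof of Theorem 1

Consider a local minimum with $E_t>\varepsilon$.

We first show that no $a_j$ vanishes. If $a_j=0$, a small change in $w_j$ leaves the error unchanged and gives another local minimum. Stationarity in $a_j$ then yields $\sum_\mu r_\mu\sigma(w\cdot x_\mu)=0$ for all $w$ near $w_j$, and by analyticity for all $w$. As $\sigma$ is not a polynomial, $\sum_\mu r_\mu(w\cdot x_\mu)^k\equiv0$ for arbitrarily large $k$. For $k\ge P-1$, the $k$th powers of $P$ pairwise nonparallel linear forms are linearly independent. Hence $r=0$, a contradiction.

Stationarity in the readout weights gives $\langle rf\rangle=0$. Therefore $\langle r^2\rangle=\langle ry\rangle$, and this number lies in $(\varepsilon,1]$. Take $\gamma$ and $M$ from Lemma 1, and let $a_0$ be the constant $b_0$ of Proposition 1.

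Select $n=\lceil(1+\delta)\alpha\rceil$ units that satisfy (3), and set

$$b_j=\max\{|a_j|,\alpha^{-1/2}\},\qquad u_{j\mu}=-\operatorname{sgn}(a_j)\,r_\mu\sigma''(z_{j\mu}),\qquad\rho_\mu=|r_\mu|. \tag{10}$$

Multiply (4) on both sides by $\operatorname{diag}(\sqrt{b_j/|a_j|})\otimes I_N$. The result is positive semidefinite and has the form in Proposition 1, with $\Lambda=0$. Condition (a) holds because the new $g_{j\mu}$ have modulus at most $\sqrt{b_j|a_j|}\le b_j$. Condition (b) is Lemma 1, and (c) follows from (5). The matrix therefore has a negative eigenvalue, a contradiction. ∎

## 4. Training dynamics from small weights

Theorem 1 leaves two ways for gradient flow to fail. The weights could grow out of the region (3), or readout weights could tend to zero at a degenerate saddle. For cosine units, a weak penalty prevents both. Define

$$F_\kappa=E_t+\frac{\kappa}{N_h}\sum_{j=1}^{N_h}\Big(\ell_j^2+\frac{\|w_j\|^2}{N}\Big),\qquad\ell_j=\log(N_ha_j^2), \tag{11}$$

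on the set where all $a_j\ne0$. We train all the weights $\theta$ by the flow $\dot\theta=-\nabla F_\kappa(\theta)$.

**Theorem 2.** *Let $\sigma(z)=\cos(z+\varphi)$ with $\cos\varphi\ne0$, and let $\delta,\varepsilon\in(0,1]$ and $K\ge1$. For every sufficiently small $\kappa>0$ there is $\alpha_0$ such that for each fixed $\alpha\ge\alpha_0$, the following holds with high probability. For every width $N_h\ge(1+\delta)\alpha$, all labels with $\langle y^4\rangle\le1$, and Lebesgue-almost every $\theta(0)$ with $F_\kappa(\theta(0))\le K$, the flow converges to a point with $E_t\le\varepsilon$.*

Any fixed small initial scale is allowed. Draw $a_j\sim\mathcal N(0,s^2/N_h)$ and $w_j\sim\mathcal N(0,s^2I_N)$ independently, with $0<s\le1$. Once $\kappa$ is small enough in terms of $s$, we have $\mathbb EF_\kappa(\theta(0))\le3$. The initial condition then holds with probability at least $1-3/K$.

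*Proof.* The function $F_\kappa$ is analytic and has compact sublevel sets. By Łojasiewicz's theorem, every trajectory converges to a stationary point (Absil, Mahony, and Andrews, 2005).

For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an expanding eigenvalue form a null set (Lee et al., 2019). Apply this to the time-one map of the flow. For almost every start, the limit has positive semidefinite Hessian. It also has $F_\kappa\le K$. Suppose that $E_t>\varepsilon$ there.

Stationarity in $a_j$ gives

$$a_j\langle r\sigma(z_j)\rangle=2\kappa\ell_j/N_h. \tag{12}$$

Summing over $j$ and using Cauchy–Schwarz gives $|\langle rf\rangle|\le2\sqrt{\kappa K}$. Thus $\langle ry\rangle\ge\varepsilon/2$ for small $\kappa$.

By Markov's inequality, at least $(1-\delta/4)N_h\ge(1+\delta/2)\alpha$ units satisfy

$$\ell_j^2+\|w_j\|^2/N\le K':=4K/(\delta\kappa).$$

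Select $\lceil(1+\delta/2)\alpha\rceil$ of them. Lemma 1 supplies $\gamma$ and $M$, and for the cosine these do not depend on $\kappa$. The same is then true of $\eta$ and $b_0$ in Proposition 1, which we use with $\delta/2$ in place of $\delta$. For large $\alpha$, the selected units have $|a_j|\le e^{\sqrt{K'}/2}/\sqrt\alpha\le b_0$.

The Hessian of $(P/2)F_\kappa$ in their first-layer weights is (4) plus $(\kappa\alpha/N_h)I$. Rescale it as in Section 3.3, so that (a) and (b) hold. By (12) and $\sigma''=-\sigma$, the quantity in (c) equals

$$\frac{b_j}{|a_j|}\cdot\frac{\kappa\alpha}{N_h}\,(1+2\ell_j).$$

If $1+2\ell_j\le0$, this is not positive. Otherwise $N_ha_j^2>e^{-1/2}$, so $b_j/|a_j|\le2N_h/\alpha$. The quantity is then at most

$$2\kappa\big(1+2\sqrt{K'}\big)=2\kappa+8\sqrt{\kappa K/\delta},$$

which is below $\eta$ for small $\kappa$. Proposition 1 gives a negative eigenvalue, a contradiction. ∎

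## 5. Local minima in networks with fewer parameters than samples

We now show that the conclusion of Theorem 1 fails just below the threshold, by an amount that does not shrink as $\alpha$ grows.

**Theorem 3.** *Let $\sigma$ be admissible and $0<\delta<1/2$. There are $\varepsilon_0>0$ and $\alpha_0$, depending only on $\sigma$ and $\delta$, with the following property. Fix $\alpha\ge\alpha_0$ and $\delta\alpha\le N_h\le(1-\delta)\alpha$. With high probability there are labels with $\langle y^4\rangle\le1$ and a strict local minimum at which*

$$|a_j|\le N_h^{-1/2},\qquad\|w_j\|^2=N,\qquad E_t\ge\varepsilon_0.$$

We choose the weights first and the labels afterwards. Put $\xi=\sqrt N\,x$ and $w_j=\sqrt N\,e_j$, so that $z_j=\xi_j$. Let $d=N_h(N+1)$ be the number of parameters. Up to a diagonal scaling, the gradient of $f$ is

$$\psi=\Big(\big(\sigma'(\xi_j)\xi_k\big)_{j\le N_h,\,k\le N},\ \big(\sigma(\xi_j)\big)_{j\le N_h}\Big)\in\mathbb R^d. \tag{13}$$

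In this section, constants depend only on $\sigma$ and $\delta$. Appendix B proves the following eigengap.

**Lemma 3.** *Under the assumptions of Theorem 3, $\sum_\mu\psi_\mu\psi_\mu^T\succeq c\,d\,I$ with high probability, for some $c>0$.*

*Proof of Theorem 3.* We need a large residual that is orthogonal to all the gradients and creates little curvature. For $v\in\mathbb R^P$, define

$$H_j(v)=\sum_\mu v_\mu\sigma''(z_{j\mu})x_\mu x_\mu^T,\qquad\mathcal K=\Big\{v\in[-1,1]^P:\max_j\|H_j(v)\|\le C\sqrt\alpha\Big\}.$$

Let $v$ be uniform on the cube and independent of $X$. For a unit vector $e$, the form $e^TH_j(v)e$ is a sum of $P$ independent centred variables with subexponential norm $O(1/N)$. Bernstein's inequality and a $1/4$-net of the sphere show that $v\in\mathcal K$ with probability tending to one, if $C$ is large. So with high probability over $X$, the set $\mathcal K$ fills at least half the cube. Its standard Gaussian measure is then at least $\frac12\,2^P(2\pi e)^{-P/2}\ge e^{-P}$.

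The subspace $\mathcal E=\{v:\sum_\mu v_\mu\psi_\mu=0\}$ has dimension $k\ge\delta P/2$. The set $\mathcal K$ is convex and symmetric. By Prékopa's theorem, the Gaussian measure of its sections parallel to $\mathcal E$ is an even, log-concave function of the offset, so the central section is the largest. Hence $\mathcal K\cap\mathcal E$ has Gaussian measure at least $e^{-P}$ within $\mathcal E$.

A ball of radius $c'\sqrt P$ in $\mathcal E$ has Gaussian measure at most $(ec'^2P/k)^{k/2}$. This is less than $e^{-P}$ when $c'$ is small. There is therefore a vector $v\in\mathcal K\cap\mathcal E$ with $\langle v^2\rangle\ge c'^2$.

Set $a_j=(-1)^js/\sqrt{N_h}$. Since the $\xi_j$ are independent, $\mathbb Ef^4=O(s^4)$. Fix $s\le1$ so that $\langle f^4\rangle\le1/16$ with high probability. Take $y_\mu=f(x_\mu)+\tau v_\mu$ with $0<\tau\le1/2$. Then $\langle y^4\rangle\le1$.

Because $v\in\mathcal E$, the weights are stationary, and the mixed terms $\sum_\mu r_\mu\sigma'(z_{j\mu})x_\mu$ in the Hessian vanish. With $J$ the Jacobian of the outputs, the full Hessian of $\frac12\sum_\mu r_\mu^2$ is

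$$J^TJ-\tau\operatorname{diag}\big(a_1H_1(v),\dots,a_{N_h}H_{N_h}(v),0\big).$$

Lemma 3 gives $J^TJ\succeq\frac{s^2}{N_hN}\,c\,d\,I\succeq cs^2I$. The second term has norm at most $\tau sC/\sqrt\delta$. For a small constant $\tau$ the Hessian is positive definite, and $E_t\ge\tau^2c'^2=:\varepsilon_0$. ∎

For sinusoids these minima are not global. Almost surely, no nonzero integer vector lies in the kernel of $X$. By Kronecker's theorem, the vectors $X^Tw$ are then dense modulo $2\pi$. A single unit with unrestricted weights can therefore approximate any labels.

## 6. The role of the activation function

Without (2), the mean curvature of a unit need not vanish at a stationary point. Copies of that unit can then form a local minimum at any width. This mechanism is due to Fukumizu and Amari (2000); see also Ding, Li, and Sun (2022). We check that it operates in our regime.

**Theorem 4.** *Let $\sigma$ be $C^2$ with $\sigma'$ and $\sigma''$ bounded, and suppose that $\sigma,\ z\sigma',\ \sigma'',\ z^2\sigma''$ are linearly independent. There is $\varepsilon_0>0$ such that for all large $\alpha$, with high probability, there are labels with $\langle y^4\rangle\le1$ for which every width has a local minimum with $|a_j|\le1/N_h$, $\|w_j\|^2=N$ and $E_t\ge\varepsilon_0$.*

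The hypothesis holds for tanh, softplus and GELU, as their expansions at $z\to+\infty$ show.

*Proof.* By linear independence, there is a bounded function $\rho$ whose standard Gaussian moments satisfy

$$\mathbb E\rho\sigma=\mathbb E\rho z\sigma'=0,\qquad\mathbb E\rho\sigma''=\mathbb E\rho z^2\sigma''=-1.$$

Let $z=\xi_1$ and $\psi=(\sigma(z),\sigma'(z)\xi)$. Then $\mathbb E\rho\psi=0$ and $\mathbb E\rho\sigma''\xi\xi^T=-I$. For unit $v$, the variables $v\cdot\psi$ are uniformly sub-Gaussian, with second moments bounded below. Standard net bounds (Vershynin, 2018) give, for large $\alpha$ and with high probability,

$$\|\langle\rho\psi\rangle\|+\|\langle\rho\sigma''\xi\xi^T\rangle+I\|\le\frac C{\sqrt\alpha},\qquad\|\langle\xi\xi^T\rangle\|\le C,\qquad\inf_{\|v\|=1}\langle|v\cdot\psi|\rangle\ge c.$$

The last bound says that the convex set $\{\langle e\psi\rangle:\|e\|_\infty\le1\}$ contains the ball of radius $c$. We can therefore choose $e$ with $\|e\|_\infty=O(\alpha^{-1/2})$ so that $q=\rho(z)+e$ satisfies $\langle q\psi\rangle=0$. For large $\alpha$ we still have $\langle q\sigma''\xi\xi^T\rangle\prec0$. Thus $V(w)=\langle q\,\sigma(w\cdot x)\rangle$ has a local maximum of value zero at $w_0=\sqrt N\,e_1$.

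Take $y=s(\sigma(z)+q)$, with a constant $s\in(0,1]$ small enough that $\langle y^4\rangle\le1$. Every network satisfies

$$E_t=s^2\langle q^2\rangle-2s\sum_ja_jV(w_j)+\big\langle(f-s\sigma(z))^2\big\rangle.$$

Near the point $a_j=s/N_h$, $w_j=w_0$, this is at least $s^2\langle q^2\rangle$, with equality at that point. Finally, $\langle q^2\rangle\ge\frac12\mathbb E\rho^2$ for large $\alpha$, with high probability. ∎

## 7. Discussion

For admissible activations and Gaussian inputs, we have located the point at which poor local minima with moderate weights disappear for all labels. As $\alpha$ grows, it approaches one parameter per sample. The argument uses two notions that Advani and Saxe (2017) identified in linear models. Below the threshold, an eigengap in the positive part of the Hessian can protect a poor minimum. Above it, a frozen subspace opens, and any substantial residual creates an unstable direction.

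The results have several limits. The training error is shown to be arbitrarily small for large $\alpha$, rather than exactly zero, and Theorem 1 is silent about minima with too few moderate units. The poor minima in Theorems 3 and 4 use specially chosen labels. Theorem 2 needs cosine units and the penalty (11), and it gives no convergence rate. The unsmoothed ReLU used in the original simulations is not covered. Finally, our results concern training error only. They do not establish the peak in test error that the simulations show at the same point.

## Appendix A. The uniform Marchenko–Pastur identity

Here we prove Lemma 2. We work on the event $\Omega=\{\|X\|\le2+\sqrt\alpha\}$, which has high probability. Constants do not depend on $N$. Put $E_\mu=I_n\otimes x_\mu$, and for $z$ outside the spectrum of $Q$ define

$$R=(Q-z)^{-1},\qquad S=N^{-1}\operatorname{tr}_NR,\qquad S_\mu=E_\mu^TRE_\mu,$$

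$$\Phi_\mu=S_\mu+ST_\mu S_\mu-S,\qquad\Delta(z)=\langle\|\Phi\|_F\rangle.$$

We first show that $\Delta(z)$ is uniformly small for fixed $z$ with $\operatorname{Im}z>0$, and then pass to $z=0$.

**Fixed bounded coefficients.** Suppose that $\Lambda$ and the $T_\mu$ are deterministic, with norms at most $L'$. Let $R^{(\mu)}$ be the resolvent with sample $\mu$ removed, and let $\Sigma_\mu=E_\mu^TR^{(\mu)}E_\mu$. The resolvent identity gives $S_\mu=\Sigma_\mu(I-T_\mu S_\mu)$. Hence

$$\Phi_\mu=(\Sigma_\mu-S)(I-T_\mu S_\mu).$$

The matrix $R^{(\mu)}$ is independent of $x_\mu$ and has norm at most $1/\operatorname{Im}z$. So $\Sigma_\mu$ is within $O(N^{-1/2})$ of $N^{-1}\operatorname{tr}_NR^{(\mu)}$ in $L^2$. This partial trace is within $O(1/N)$ of $S$, since $R-R^{(\mu)}$ has bounded norm and rank at most $n$. Thus $\mathbb E[\Delta\mathbf 1_\Omega]=O(N^{-1/2})$.

**All bounded coefficients.** For any $nN\times nN$ matrix $Y$,

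$$\sum_\mu\|E_\mu^TYE_\mu\|_F^2\le\|X\|^4\|Y\|_F^2,\qquad\|N^{-1}\operatorname{tr}_NY\|_F\le N^{-1/2}\|Y\|_F. \tag{14}$$

We can write $Q=\Lambda\otimes I+(I\otimes X)\mathbf T(I\otimes X)^T$ with $\|\mathbf T\|\le L'$. For two input matrices $X,X'\in\Omega$, this gives $\|R-R'\|_F\le C\|X-X'\|_F$. By (14), $\Delta$ is $CN^{-1/2}$-Lipschitz on $\Omega$ in the Frobenius norm.

Extend $\Delta$ to all input matrices with the same Lipschitz constant. Its median tends to zero by the previous step, uniformly in the coefficients. The entries of $X$ have variance $1/N$, so Gaussian concentration gives, for fixed $s>0$ and large $N$,

$$\Pr(\Omega\cap\{\Delta>s\})\le2e^{-cs^2N^2}.$$

On $\Omega$, the function $\Delta$ is also $C$-Lipschitz in $(\Lambda,T_1,\dots,T_P)$, with respect to the maximum of their norms. The set of coefficients has an $s$-net with $e^{O(N)}$ points. A union bound shows that the supremum of $\Delta(z)$ over this set tends to zero in probability.

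**Unbounded coefficients.** Now assume only $\langle\|T\|^2\rangle\le L$. Set to zero each $T_\mu$ with norm above $L'$, and mark the resulting quantities with primes. At most $LP/L'^2$ samples change. The difference $R-R'$ thus has rank at most $nLP/L'^2$ and norm at most $2/\operatorname{Im}z$. By (14),

$$\langle\|S_\mu-S_\mu'\|_F^2\rangle+\|S-S'\|_F^2\le C/L'^2,$$

with $C$ independent of $L'$. Also $\langle\|T-T'\|\rangle\le L/L'$. Cauchy–Schwarz now gives $|\Delta-\Delta'|\le C/L'$. As $L'$ is arbitrary, $\sup\Delta(z)\to0$ in probability over this larger class.

**Passage to $z=0$.** If $Q\succeq I/L$, each $\Phi_\mu$ is analytic on $\mathcal D=\mathbb C\setminus[1/L,\infty)$, and

$$\Delta(z)\le C\big(1+\operatorname{dist}(z,[1/L,\infty))^{-2}\big).$$

Consider the scalar analytic functions on $\mathcal D$ that obey this bound. For each $s>0$, there are $s'>0$ and finitely many points in the upper half plane such that modulus at most $s'$ at these points implies modulus at most $s$ at zero. Otherwise, Montel's theorem would give a limit function that is nonzero at zero but vanishes on a set with an accumulation point in $\mathcal D$.

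Apply this to $z\mapsto\langle\operatorname{tr}(Z^T\Phi(z))\rangle$, where $Z_\mu=\Phi_\mu(0)/\|\Phi_\mu(0)\|_F$, or $Z_\mu=0$ if $\Phi_\mu(0)=0$. This function has modulus at most $\Delta(z)$ and equals $\Delta(0)$ at zero. Hence $\sup\Delta(0)\to0$ in probability over the class in the lemma.

**The trace identity.** At $z=0$, we have $S\preceq LI$ and $S^{-1}\preceq N^{-1}\operatorname{tr}_NQ\preceq CI$. Define

$$Y_\mu=S^{-1/2}S_\mu S^{-1/2},\qquad\Psi_\mu=S^{-1/2}\Phi_\mu S^{-1/2}.$$

Then $0\preceq Y_\mu\preceq CI$ and

$$(I+A_\mu)Y_\mu=I+\Psi_\mu. \tag{15}$$

By Markov's inequality, $\|\Psi_\mu\|=o(1)$ on a set $\mathcal G$ of $(1-o(1))P$ samples.

Let $\mu\in\mathcal G$, and let $v$ be a unit eigenvector of $I+A_\mu$ with eigenvalue $\lambda$. Equation (15) gives $\lambda\,v^TY_\mu v=1+o(1)$, so $\lambda>0$. It also gives $(I+A_\mu)^{-1}=Y_\mu+o(1)$. Therefore

$$\operatorname{tr}(T_\mu S_\mu)=\operatorname{tr}(A_\mu Y_\mu)=\operatorname{tr}h(A_\mu)+o(1).$$

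Outside $\mathcal G$, we have $|\operatorname{tr}(T_\mu S_\mu)|\le C\|T_\mu\|$. By Cauchy–Schwarz, these terms sum to $o(N)$. Equation (7) now follows from the exact identity

$$n=N^{-1}\operatorname{tr}(QQ^{-1})=\operatorname{tr}(\Lambda S)+N^{-1}\sum_\mu\operatorname{tr}(T_\mu S_\mu).\qquad∎$$

## Appendix B. The eigengap below the threshold

Here we prove Lemma 3. We use the barrier method of Batson, Spielman, and Srivastava (2012), in the random form of Srivastava and Vershynin (2013). Yaskov (2016) gives closely related bounds. We need three properties of the vector (13).

**Second moments.** Write

$$v\cdot\psi=\sum_{j,k}v_{jk}\sigma'(\xi_j)\xi_k+\sum_jv_j\sigma(\xi_j),$$

and expand in Hermite polynomials. For $k\ne j$, the terms of degree at least two in $\xi_j$ and degree one in $\xi_k$ come only from $v_{jk}$. Since $\sigma'$ is not affine, they have squared norm $c\,v_{jk}^2$ with $c>0$.

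The terms of degree at least two in $\xi_j$ alone come only from $v_{jj}\xi_j\sigma'(\xi_j)+v_j\sigma(\xi_j)$. The functions $z\sigma'$ and $\sigma$ are independent modulo affine functions, because $\sigma$ has infinitely many nonzero Taylor coefficients. These terms therefore have squared norm at least $c(v_{jj}^2+v_j^2)$.

Hence $\mathbb E\psi\psi^T\succeq cI$. It suffices to treat the whitened vector $\phi=(\mathbb E\psi\psi^T)^{-1/2}\psi$.

**Fourth moments.** Each $v\cdot\psi$ is a multilinear polynomial of degree at most two in independent copies of one finite family of variables with finite fourth moments. For such polynomials, hypercontractivity bounds the $L^4$ norm by the $L^2$ norm, with a constant depending only on the family (Mossel, O'Donnell, and Oleszkiewicz, 2010, Section 3). So $\mathbb E(v\cdot\phi)^4\le L\|v\|^4$, where $L\ge1$ depends only on $\sigma$.

**Quadratic forms.** For deterministic symmetric $Y$,

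$$\mathbb E|\phi^TY\phi-\operatorname{tr}Y|\le\omega\,d\,\|Y\|,\qquad\omega=CN_h^{-1/2}+o(1). \tag{16}$$

To see this, note that the coordinates of $\psi$ with $k>N_h$ form $g\otimes\xi_\perp$. Here $g=(\sigma'(\xi_j))_j$, and $\xi_\perp$ is an independent standard Gaussian vector. The other $N_h^2+N_h$ coordinates are uncorrelated with these, and they contribute $O(\sqrt N)\|Y\|$ to (16).

Averaging over $\xi_\perp$ costs another $O(\sqrt N)\|Y\|$. It leaves a form $\hat g^TY'\hat g$, where $\|Y'\|\le N\|Y\|$ and $\hat g=(\mathbb Egg^T)^{-1/2}g$. The entries of $g$ are independent and bounded, with a fixed positive variance, and $\|\mathbb E\hat g\|\le1$. Expanding around $\mathbb Eg$ bounds the variance of this form by $CN_h\|Y'\|^2$. This proves (16).

**The first group of samples.** Put $\delta'=\delta/2$. For large $N$ we have $P\ge(1+\delta')d$. Let $P_1=\lceil(1+\delta'/2)d\rceil$, and for a constant $t>0$ to be chosen, let

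$$R=\Big(\sum_{\mu\le P_1}\phi_\mu\phi_\mu^T+tdI\Big)^{-1}.$$

The Sherman–Morrison formula gives $d\ge\sum_{\mu\le P_1}h(\phi_\mu^TR^{(\mu)}\phi_\mu)$, where $R^{(\mu)}$ omits sample $\mu$. On $[0,\infty)$, the function $h$ is increasing and 1-Lipschitz. Also $\operatorname{tr}R^{(\mu)}\ge\operatorname{tr}R$. By (16),

$$\mathbb Eh(\operatorname{tr}R)\le d/P_1+\omega/t\le1-\delta'/4,$$

provided that $\omega\le t\delta'/12$. Changing one sample changes $\operatorname{tr}R$ by at most $1/(td)$, so its variance tends to zero. Hence $\operatorname{tr}R\le B:=5/\delta'$ with high probability.

**The remaining samples.** Let $A$ be the sum of the matrices $\phi_\mu\phi_\mu^T$ added so far. We maintain a number $\ell$ with

$$A\succ\ell I,\qquad\operatorname{tr}(A-\ell I)^{-1}\le B,$$

starting from $\ell=-td$. For the next sample $\phi$, put

$$R=(A-\ell I)^{-1},\qquad q=\phi^TR\phi,\qquad q'=\phi^TR^2\phi/\operatorname{tr}R^2.$$

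Adding the sample lowers the trace by $q'\operatorname{tr}R^2/(1+q)$. Then raising $\ell$ by $s\le1/(2B)$ keeps the matrix positive definite and raises the trace by at most $2s\operatorname{tr}R^2$. We may therefore take

$$s=\min\Big\{\frac{q'}{2(1+q)},\frac1{2B}\Big\}.$$

Given the earlier samples, $\mathbb Eq'=1$, $\mathbb Eq'^2\le L$ and $\mathbb Eq\le B$. By the Paley–Zygmund and Markov inequalities, with probability at least $1/(8L)$ we have both $q'\ge1/2$ and $q\le8LB$. In that case $s\ge1/(36LB)$.

At least $\delta'd/3$ samples remain. With high probability they raise $\ell$ by at least $c''d$, where $c''>0$ depends only on $\delta$ and $L$. Choose $t=c''/2$. Since $N_h\ge\delta\alpha$, the condition $\omega\le t\delta'/12$ holds for large $\alpha$. The smallest eigenvalue of $\sum_\mu\phi_\mu\phi_\mu^T$ is then at least $c''d/2$. ∎
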